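# The Number of Subproblems Needed for Multiobjective Optimization with General Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enlarging the ordering cone is a common way to make a multiobjective algorithm cheaper. We determine the saving for methods that solve subproblems over search zones. Let the $m$ objectives take integer values between $0$ and $\Delta$, and let $\mathcal C$ be any pointed closed convex cone containing the nonnegative orthant. We find all $\mathcal C$-nondominated points with $N^{\iota(\mathcal C)}\operatorname{polylog}\Delta$ subproblems. Here $N$ is the number of Pareto optimal points, and $\iota(\mathcal C)$ is an explicit integer between $1$ and $\lfloor m/2\rfloor$. The exponent is optimal for every semialgebraic cone, polyhedral or not. We also determine the optimal exponent when the zones are formed with the facets of a polyhedral ordering cone; it can be as large as $m-2$. Finally, for $\epsilon$-proper Pareto optimality and for ice cream cones, we show that on every instance and for most apertures the number of subproblems is linear in the output size, up to logarithmic factors.

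## 1 Introduction

A multiobjective optimization problem (MOP) usually has many nondominated objective vectors. An a posteriori method has to find them, and it also has to prove that none is missing. With four or more objectives, the second task can be much more expensive than the first.

The standard tool for this task is a cover of the part of the objective space that is not yet dominated by *search zones*, each described by a local upper bound [13]. One subproblem per zone either produces a new point or shows that the zone is empty. The same zones underlie the discarding tests and enclosures of branch and bound methods [8]. For $N$ Pareto optimal points, $O(N)$ subproblems suffice with three objectives [5]. With $m$ objectives, the worst-case number of zones is $\Theta(N^{\lfloor m/2\rfloor})$ [4, 12, 13].

Preference information offers a way to lower this cost. Wu and Yang [15] discard subboxes by dominance with respect to a cone $\mathcal C\supseteq\mathbb R^m_+$. They treat the polyhedral cones $\mathcal C_\epsilon$ of $\epsilon$-proper Pareto optimality and the non-polyhedral ice cream cones, and they observe substantial savings numerically. Eichfelder and Ulus [9] define local upper bounds for general cones and show that they are practical for special polyhedral cones; see also [7]. A cone with $k$ facets can be reduced to the Pareto order in $\mathbb R^k$, which gives $O(N^{\lfloor k/2\rfloor})$ zones for $N$ points. To our knowledge, the true dependence of the cost on the cone has not been determined.

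We determine this dependence for integer objective values in $[0,\Delta]$, up to factors polynomial in $\log\Delta$.

1. Suppose that the usual Pareto zones are searched and $\mathcal C$ is used for discarding. Then $N^{\iota(\mathcal C)}$ subproblems suffice, where $N$ counts Pareto optimal points. Informally, $\iota(\mathcal C)$ is the largest number of weight vectors in the dual cone such that each outweighs all the others, by an arbitrarily large factor, on two objectives. The exponent is optimal for all semialgebraic cones (Theorems 5 and 6). It equals $1$ in every dimension for $\mathcal C_\epsilon$ with $\epsilon>0$ and for ice cream cones.
2. Suppose that $\mathcal C$ is polyhedral and its own facets form the zones, and let $N$ count only the $\mathcal C$-nondominated points. Then the optimal exponent is an integer $\kappa(\mathcal C)$ defined by the faces of the dual cone. For $m\ge3$ it lies between $\lfloor m/2\rfloor$ and $m-2$, and both ends are attained.
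3. For the two families of cones in [15], every instance can be solved with a number of subproblems linear in the output size, except for a small set of apertures (Theorem 7).

Related geometric work counts the faces of Voronoi diagrams under polyhedral distances [4, 11]. Our upper bounds concern covers by convex zones and do not go through face counts. Our lower bound is a grid construction in the spirit of [1, 2]. We also use greedy covering [14] and, in Section 4, a quadtree packing argument familiar from approximate Voronoi diagrams [10].

Section 2 fixes the model. Section 3 describes the two exponents, the algorithm and its complexity. Section 4 treats the cones of [15].

## 2 Preliminaries

Let $m\ge2$, and let $\mathcal C\subseteq\mathbb R^m$ be a pointed closed convex cone containing $\mathbb R^m_+$. We write $y\leqq_{\mathcal C}y'$ if $y'-y\in\mathcal C$. The dual cone
$$\mathcal C^*=\{h:h\cdot y\ge0\text{ for all }y\in\mathcal C\}$$
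lies in $\mathbb R^m_+$ and has nonempty interior. Its elements are called *weights*. We write $[k]=\{1,\dots,k\}$, $e_f$ for a unit vector, and $h(f)$ for a component of $h$.

We consider the problem $\mathcal C\text{-}\min_{x\in\Omega}F(x)$ with
$$\emptyset\ne Y:=F(\Omega)\subseteq\Lambda:=\{0,1,\dots,\Delta\}^m,\qquad\Delta\ge2 .$$
From now on all points lie in the objective space. A point $y\in Y$ is *$\mathcal C$-nondominated* if no other $y'\in Y$ satisfies $y'\leqq_{\mathcal C}y$. Since $\mathcal C$ is pointed, $U$ and $Y$ have the same $\mathcal C$-nondominated points whenever
$$U\subseteq Y\subseteq U+\mathcal C. \tag{2.1}$$
Bounded continuous objectives fit this setting after rounding down to multiples of a tolerance $\varepsilon$. In that case (2.1) says that every feasible vector is dominated by a computed one up to $\varepsilon(1,\dots,1)$.

Zones are formed with a *search cone*
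$$\mathcal K=\{y:a_f\cdot y\ge0,\ f\in[k]\}\subseteq\mathcal C,$$
given by an irredundant system of integer vectors $a_f$. We consider two settings.

- **(P)** $\mathcal K=\mathbb R^m_+$ with $a_f=e_f$, and $\mathcal C$ is arbitrary.
- **(C)** $\mathcal K=\mathcal C$ is polyhedral.

We fix a vector $\bar e$ with $a_f\cdot\bar e\ge1$ for all $f$.

**Definition 1.** For $u\in(\mathbb R\cup\{\infty\})^k$, the *zone* $Z(u)$ is $\{y:a_f\cdot y<u_f,\ f\in[k]\}$. The *subproblem* for a zone $Z$ returns some $\mathcal K$-nondominated point of $Y$ in $Z$, or reports that $Y\cap Z=\emptyset$.

A subproblem can be solved by minimizing $\sum_fa_f\cdot y$ over $Y\cap Z$. An algorithm learns about $Y$ only through the answers described in Definition 1. Its cost is the number of subproblems, and other work is not counted. Constants in $O(\cdot)$ depend only on the cones.

The cones of [15] are
$$\mathcal C_\epsilon=\Big\{y:(1-\epsilon)y(i)+\epsilon\sum_ly(l)\ge0,\ i\in[m]\Big\},\qquad0\le\epsilon<1,$$
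and the ice cream cones $\mathcal C_{(w,\theta)}$, which consist of the vectors at angle at most $\theta\in(0,\pi/2)$ from $w$.

## 3 Cone dominance-based search zones

We begin with the exponent for setting (P).

**Definition 2.** Weights $h_1,\dots,h_t\in\mathcal C^*$ are *$\eta$-separated* if for each $j$ there are objectives $f_j\ne g_j$ such that
$$h_j(f)>0\quad\text{and}\quad h_i(f)\le\eta\,h_j(f)\qquad\text{for }f\in\{f_j,g_j\},\ i\ne j .$$
We let $\iota(\mathcal C)$ be the largest $t$ for which such weights exist for every $\eta>0$.

For $\eta<1$ the $2t$ objectives are distinct. Hence $1\le\iota(\mathcal C)\le\lfloor m/2\rfloor$. Enlarging $\mathcal C$ cannot increase $\iota(\mathcal C)$.

### 3.1 Polyhedral ordering cone

For a polyhedral cone, $\iota$ depends only on the supports of the facet normals.

**Theorem 1.** *Let $\mathcal C^*$ be generated by $r_1,\dots,r_q$. For a sequence of these generators, let $n_i$ be the number of objectives that lie in the support of its $i$-th member and of no earlier member. Then*
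$$\iota(\mathcal C)=\max\Big\lfloor\tfrac12\sum_i\min\{2,n_i\}\Big\rfloor,$$
*where the maximum is over all sequences.*

*Proof.* Given a sequence, multiply its $i$-th member by $\delta^i$. Take each member with $n_i\ge2$ as one weight, and add up the members with $n_i=1$ in pairs. On an objective that is new for the $i$-th member, earlier members vanish and later ones are smaller by a factor $O(\delta)$. The weights are therefore $O(\delta)$-separated, which proves "$\ge$".

Conversely, scale the generators so that their positive entries lie in $[1,\Theta]$. Let $h_1,\dots,h_t$ be $\eta$-separated with $\eta<1/(q\Theta)$. Write each $h_j$ as a sum of $q$ terms $\mu r_l$ with $\mu\ge0$. Sort all $tq$ terms by decreasing coefficient.

For $f\in\{f_j,g_j\}$, select the first term of $h_j$ whose support contains $f$. Its coefficient $\mu$ satisfies $h_j(f)\le q\Theta\mu$. No earlier term contains $f$, because such a term would belong to some $h_i$ with $i\ne j$ and give $h_i(f)\ge\mu>\eta h_j(f)$.

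Thus each of the $2t$ objectives is new for its selected term. Each term is selected at most twice. The selected terms therefore form a sequence with $\sum_i\min\{2,n_i\}\ge2t$. ∎

For example, divide some of the objectives into $q$ groups of size at least two, and use a cone $\mathcal C_\epsilon$ with $\epsilon>0$ within each group. Compare the remaining $s$ objectives componentwise. The product cone has $\iota=q+\lfloor s/2\rfloor$, so every value from $1$ to $\lfloor m/2\rfloor$ occurs.

We turn to setting (C). Call $G\subseteq[k]$ a *face set* if $G=\{f:a_f\cdot z=0\}$ for some $z\in\mathcal C$. The face sets list the extreme rays of the faces of $\mathcal C^*$, including $\mathcal C^*$ itself. By the *values of $v$ on $G$* we mean the numbers $a_f\cdot v$ with $f\in G$.

**Definition 3.** A *splitting sequence* consists of face sets $G_1,\dots,G_t$ and vectors $v_1,\dots,v_t$ such that $v_j$ vanishes on $G_1\cup\dots\cup G_{j-1}$ and takes both signs on $G_j$. We let $\kappa(\mathcal C)$ be the largest possible length $t$.

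**Definition 4.** An *$\eta$-system* of size $t$ consists of $c_j\in\mathcal C$, $v_j\in\mathbb R^m$ and $f_j,g_j\in[k]$, for $j\in[t]$, such that $a_{f_j}\cdot v_j<0<a_{g_j}\cdot v_j$ and
$$|a_f\cdot v_i|\le a_f\cdot c_j\quad(f\in[k],\ i\ne j),\qquad\quad a_f\cdot c_j\le\eta\,|a_f\cdot v_j|\quad(f\in\{f_j,g_j\}).$$

By adding a small multiple of $\bar e$ and doubling $\eta$, we may assume that $c_j\in\operatorname{int}\mathcal C$.

**Lemma 1.** *There are $\eta$-systems of size $t$ for every $\eta>0$ if and only if $t\le\kappa(\mathcal C)$.*

*Proof.* ($\Leftarrow$) Take a splitting sequence, and let $z_j\in\mathcal C$ define $G_j$. Replace $v_j$ by $\delta^{-j}v_j$. Let $M_j$ be the largest $|a_f\cdot v_i|$ with $f\in[k]$ and $i<j$, where $M_1=0$. For large $R$, the vectors $c_j=Rz_j+M_j\bar e$ give an $O(\delta)$-system with $f_j,g_j\in G_j$.

($\Rightarrow$) Take systems with $c_j\in\operatorname{int}\mathcal C$ along a sequence $\eta\to0$.

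*Normalization.* The numbers $\max_f(a_f\cdot v_j)/(a_f\cdot c_j)$ and $\max_f(-a_f\cdot v_j)/(a_f\cdot c_j)$ are both at least $1/\eta$. Changing the sign of $v_j$ if necessary, assume that the second, call it $\rho$, is the smaller. Let $g_j$ and $f_j$ be the respective maximizers, and replace $c_j$ by $v_j+2\rho c_j$. Each $a_f\cdot c_j$ grows by a factor of at least $\rho$. For all $f$ and all $i\ne j$ we now have
$$|a_f\cdot v_j|\le a_f\cdot c_j,\qquad|a_f\cdot v_i|\le\eta\,a_f\cdot c_j. \tag{3.1}$$
Moreover, $a_f\cdot c_j\le3|a_f\cdot v_j|$ for $f\in\{f_j,g_j\}$.

*Scales.* Pass to a subsequence along which $f_j,g_j$ are fixed and all ratios of the numbers $a_f\cdot c_j$ converge in $[0,\infty]$. There are then sequences $\beta_1,\dots,\beta_q$ with $\beta_\theta/\beta_{\theta+1}\to0$ such that each $a_f\cdot c_j$ has the exact order of one $\beta_\theta$. We call this $\theta$ its *scale*. Put
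$$G_{j\theta}=\{f:a_f\cdot c_j=O(\beta_\theta)\},\qquad\Gamma_\theta=\bigcup_jG_{j\theta},\qquad\Gamma_0=\emptyset.$$

Each $G_{j\theta}$ is a face set. To see this, subtract from $c_j$ a vector of norm $O(\beta_\theta)$ with the same values on $G_{j\theta}$. The result vanishes on $G_{j\theta}$ and is eventually positive on all other indices.

By (3.1), the values of $v_j/\beta_\theta$ on $\Gamma_\theta$ are bounded. Along a further subsequence they converge. The limits are the values of some vector $v_{j\theta}$, because the image of a linear map is closed. Again by (3.1),
$$v_{j\theta}\text{ vanishes on }\Gamma_{\theta-1}\text{ and on }G_{i\theta}\text{ for }i\ne j. \tag{3.2}$$
If $\theta$ is the scale of $a_{f_j}\cdot c_j$, then $a_{f_j}\cdot v_{j\theta}<0$. If it is the scale of $a_{g_j}\cdot c_j$, then $a_{g_j}\cdot v_{j\theta}>0$.

*Indices with two scales.* Suppose that these two scales are $\theta<\theta'$, and let $f\in\{f_j,g_j\}$ be the index of scale $\theta$. The face with face set $G_{j\theta'}$ lies in the linear span of $a_f$ and its adjacent extreme rays in that face. The vector $v_{j\theta'}$ vanishes on $f$ but not on $G_{j\theta'}$. Hence there is a face set $\{f,g\}\subseteq G_{j\theta'}$ with $a_g\cdot v_{j\theta'}\ne0$.

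Call $(f,v_{j\theta})$ and $(g,v_{j\theta'})$ *pivots*, of scales $\theta$ and $\theta'$. By (3.2), the vector of a pivot vanishes on the index of every other pivot of equal or smaller scale. So the normals of all pivot indices are linearly independent. The face sets $\{f,g\}$ obtained in this way therefore admit a splitting sequence in any order.

*Indices with one scale.* Append the remaining $j$ in order of increasing scale $\theta_j$, with the face sets $G_{j\theta_j}$. The vector $v_{j\theta_j}$ takes both signs on $G_{j\theta_j}$. By (3.2), it vanishes on the previously appended sets and on all pivot indices of scale at most $\theta_j$.

Add multiples of the pivot vectors of larger scale, in increasing order of scale, to make it vanish on the other pivot indices. This does not change its values on $\Gamma_{\theta_j}$. We obtain a splitting sequence of length $t$. ∎

**Theorem 2.** *For $m\ge3$ we have $\lfloor m/2\rfloor\le\kappa(\mathcal C)\le\min\{\lfloor k/2\rfloor,\,m-2\}$. The value $m-2$ is attained for every $m\ge3$.*

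*Proof.* Take a chain of faces of $\mathcal C^*$ of dimensions $2,4,6,\dots$. Each contains two extreme rays that are independent modulo the span of its predecessor. This gives the lower bound. Each step of a splitting sequence uses two new indices, so $\kappa\le k/2$.

Consider a splitting sequence of length $t\ge2$, and let $H_j=\operatorname{span}\{a_f:f\in G_1\cup\dots\cup G_j\}$. Then $\dim H_1\ge2$, and the dimensions increase strictly. Suppose that $\dim H_2=\dim H_1+1$, and let $z\in\mathcal C$ define $G_1$. As functionals on $H_2$, both $v_2$ and $z$ are nonzero and vanish on $H_1$, so they are proportional. This is impossible, since $z$ takes no negative value on $G_2$. Hence $\dim H_2\ge4$ and $t\le m-2$.

For $m=3$ the bounds coincide. For $m\ge4$, put $q_i=(1,i,i^2)$, and let $\mathcal C^*\subseteq\mathbb R^3\times\mathbb R^{m-3}$ be generated by
$$(q_{-1},0),\quad(q_0,0),\quad(q_i,\pm e_i)\quad(i\in[m-3]).$$
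The polynomial $s(s+1)$ shows that the first two generators form a face set. The polynomial $(s-i)^2$ does the same for the pair $(q_i,\pm e_i)$. The first pair is split by $2s+1$. The pair $(q_i,\pm e_i)$ is split by $(0,e_i)$, which vanishes on all other generators. Thus $\kappa=m-2$. A rational linear change of coordinates makes the cone contain $\mathbb R^m_+$ and preserves $\kappa$. ∎

### 3.2 Non-polyhedral ordering cone

Definition 2 applies to every cone. The following criterion covers both families of [15].

**Theorem 3.** *If no nonzero weight has two zero components, then $\iota(\mathcal C)=1$. This holds for $\mathcal C_\epsilon$ with $\epsilon>0$ and for every ice cream cone containing $\mathbb R^m_+$.*

*Proof.* By compactness, there is $\gamma>0$ such that the second smallest component of every weight $h$ is at least $\gamma\|h\|$. Let $h_1,h_2$ be $\eta$-separated with $\|h_1\|\le\|h_2\|$. Then two components of $h_2$ are at most $\eta\|h_2\|$, so $\eta\ge\gamma$.

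The nonzero weights of $\mathcal C_\epsilon$ are positive. The dual of an ice cream cone is again an ice cream cone, so it has a unique supporting hyperplane at each nonzero boundary point. Since it lies in $\mathbb R^m_+$, a nonzero weight with two zero components would have two. ∎

For curved cones, the supports of the weights no longer determine the exponent.

**Example 1.** Let $\mathcal C^*\subseteq\mathbb R^6$ be generated by the curve $\gamma(s)=(1,1,s,s,s^2,s^2)$, $0\le s\le1$, and the closed ball of radius $1/2$ about $\gamma(1)$. The only supports of nonzero weights are $\{1,2\}$ and $[6]$, for which the formula of Theorem 1 would give $2$. However, $\gamma(0)$, $\delta\gamma(\delta^2)$ and $\delta^4\gamma(1)$ are $\delta$-separated for $0<\delta<1$. Hence $\iota(\mathcal C)=3$.

### 3.3 The complete algorithm

Given the known points $U\subseteq\Lambda$ and a point $x\in\Lambda\setminus(U+\mathcal C)$, we construct a zone that contains $x$ and avoids $U$. The ordering cone restricts which inequality of the zone may be used to exclude a given point of $U$.

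For $x,p\in\Lambda$, let the *level* $\ell_f(x,p)$ be the least integer $\ell\ge-1$ such that
$$\big|\lfloor a_f\cdot x/2^\ell\rfloor-\lfloor a_f\cdot p/2^\ell\rfloor\big|\le1 .$$
This inequality then holds for all larger $\ell$. The level is $-1$ exactly when $a_f\cdot x=a_f\cdot p$. All levels are bounded by an integer $L=O(\log\Delta)$.

Put $b_f(x,p)=2^{\ell_f(x,p)}$ if the level is nonnegative, and $b_f(x,p)=0$ otherwise. Then
$$\tfrac12b_f\le|a_f\cdot(x-p)|\le2b_f,\qquad|a_f\cdot(x-p)|<2^{\ell_f+1}. \tag{3.3}$$

**Definition 5.** An index $f$ is *visible* for $b\in\mathbb R^k_+$ if there is $\lambda\in\mathbb R^k_+$ with
$$\sum_g\lambda_ga_g\in\mathcal C^*,\qquad\lambda_f=1,\qquad\lambda\cdot b\le8k\,b_f .$$
Let $\sigma\in\{0,\dots,L+1\}^k$. The index $f$ *cuts* $p$ at $(x,\sigma)$ if $a_f\cdot p>a_f\cdot x$, $\ell_f(x,p)\ge\sigma_f$, and $f$ is visible for $b(x,p)$.

The first two conditions for cutting say exactly that $a_f\cdot p\ge u_f(x,\sigma)$, where
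$$u_f(x,\sigma)=2^{\sigma_f-1}\big(\lfloor a_f\cdot x/2^{\sigma_f-1}\rfloor+2\big)\quad\text{if }\sigma_f\le L, \tag{3.4}$$
and $u_f(x,\sigma)=\infty$ if $\sigma_f=L+1$. In setting (C) every index is visible, with $\lambda=e_f$.

**Lemma 2.** *If $x-p\notin\mathcal C$, then some index cuts $p$ at $(x,0)$.*

*Proof.* Choose $h\in\mathcal C^*$ with $h\cdot(x-p)<0$. Since $\mathcal C^*\subseteq\mathcal K^*$, we can write $h=\sum_g\lambda_ga_g$ with $\lambda\ge0$. The negative terms of $\sum_g\lambda_ga_g\cdot(x-p)$ outweigh the positive ones, so some $f$ satisfies
$$\lambda_f\,a_f\cdot(p-x)\ge\frac1{2k}\sum_g\lambda_g|a_g\cdot(x-p)|>0 .$$
By (3.3), $\lambda\cdot b(x,p)\le8k\lambda_fb_f(x,p)$. Divide $\lambda$ by $\lambda_f$. ∎

**Algorithm 1** (the zone $Z(x,U)$)

1. Set $\sigma\leftarrow0$, and declare all indices active.
2. While some active index has $\sigma_f\le L$, take the active $f$ with the least $\sigma_f$, breaking ties by index. If every $p\in U$ is cut at $(x,\sigma+e_f)$, set $\sigma\leftarrow\sigma+e_f$. Otherwise make $f$ inactive.
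3. Return $Z(u(x,\sigma))$.

By Lemma 2, every point of $U$ is cut at $(x,\sigma)$ throughout. Thus $Z(x,U)$ contains $x$ and no point of $U$.

**Algorithm 2** (enumeration)

1. Set $U\leftarrow\emptyset$ and $R\leftarrow\Lambda$.
2. While $R\ne\emptyset$, choose $x\in R$ maximizing $|Z(x,U)\cap R|$, and solve the subproblem for $Z(x,U)$.
   - If it returns a point $p$, add $p$ to $U$ and remove $p+\mathcal C$ from $R$.
   - Otherwise remove $Z(x,U)$ from $R$.
3. Return the $\mathcal C$-nondominated points of $U$.

### 3.4 Complexity results

Let $t=\iota(\mathcal C)$ in setting (P), and $t=\kappa(\mathcal C)$ in setting (C). The main step is to show that Algorithm 1 produces few different zones.

**Theorem 4.** *Let $U\subseteq\Lambda$ have at most $N$ points, where $N\ge1$. As $x$ ranges over $\Lambda\setminus(U+\mathcal C)$, there are $O(N^t\log^{k^2}\Delta)$ distinct zones $Z(x,U)$.*

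*Proof.* Fix an integer $s\ge3$, to be chosen at the end in terms of the cones only.

*Step 1: types.* Run Algorithm 1 for $x$, and let $\sigma$ be the final vector. Let $n_1,\dots,n_r$ be the indices that become inactive, in order. Let $\tau^j$ be the trial vector that is rejected when $n_j$ becomes inactive. The order of the trials gives
$$\tau^j_f\le\sigma_{n_j}+1\ \text{ for all }f,\qquad\tau^j_f\ge\sigma_{n_j}\ \text{ for }f\notin\{n_1,\dots,n_{j-1}\}, \tag{3.5}$$
and $\tau^j_{n_i}=\sigma_{n_i}$ for $i<j$.

Among the points of $U$ that are not cut at $(x,\tau^j)$, choose $p_j(x)$ to maximize $\sum_f\ell_f(x,p)$. Write $\ell^j=\ell(x,p_j(x))$ and $b^j=b(x,p_j(x))$. The point $p_j(x)$ is cut at $(x,\tau^j-e_{n_j})$, so
$$\ell^j_{n_j}=\sigma_{n_j}. \tag{3.6}$$

Define $W^j(x)\in\mathbb Z^k$ by
$$W^j_f(x)=\big\lfloor a_f\cdot x/2^{\ell^j_f-s}\big\rfloor .$$
The *type* of $x$ consists of the list $n_1,\dots,n_r$, the vectors $\ell^j$, and the residues of all $W^j_f(x)$ modulo $4^s$. There are $O(\log^{k^2}\Delta)$ types.

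By (3.6), the type determines $\sigma$. The vector $\sigma$ determines the whole sequence of trials, and hence all $\tau^j$. By (3.4) and (3.6), the type and $W^1(x),\dots,W^r(x)$ determine the zone. From now on we consider only points of one fixed type.

*Step 2: comparing two points.* Fix $j$ and two points $x,x'$. Put $v=x'-x$ and $p=p_j(x)$. Each index $f$ is of one of two kinds.

- Call $f$ *still* if $W^j_f(x)=W^j_f(x')$. Then $|a_f\cdot v|\le2^{-s}b^j_f$, where for $\ell^j_f=-1$ we use that $a_f\cdot v$ is an integer. The numbers $a_f\cdot x$ and $a_f\cdot x'$ lie in the same dyadic intervals at all levels $\ge\ell^j_f-1$. Hence $\ell_f(x',p)=\ell^j_f$, and $a_f\cdot(x'-p)$ has the sign of $a_f\cdot(x-p)$.
- Otherwise call $f$ *moving*. The residues agree, so $|a_f\cdot v|>(4^s-1)2^{\ell^j_f-s}\ge2^{\ell^j_f+2}$. By (3.3), $\ell_f(x',p)>\ell^j_f$, the number $a_f\cdot(x'-p)$ has the sign of $a_f\cdot v$, and $b_f(x',p)\le3|a_f\cdot v|$.

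In particular, $b^j\le b(x',p)$ componentwise. Also, if $p_j(x)=p_j(x')$, then every index is still. Thus $W^j$ takes at most $N$ values.

Suppose now that $W^j(x)\ne W^j(x')$. Then $\sum_f\ell_f(x',p)>\sum_f\ell^j_f$. By the maximality of $p_j(x')$, some index $f$ cuts $p$ at $(x',\tau^j)$.

This index is moving. If it were still, its visibility for $b(x',p)$ would imply its visibility for $b^j$, and it would cut $p$ at $(x,\tau^j)$. Let $\lambda$ witness the visibility of $f$ for $b(x',p)$. We conclude that
$$a_f\cdot v<0,\qquad\max\{b^j_f,\,2^{\tau^j_f}\}\le3|a_f\cdot v|,\qquad\lambda\cdot b^j\le24k\,|a_f\cdot v|. \tag{3.7}$$
Exchanging $x$ and $x'$ gives an index $g$ with $a_g\cdot v>0$, and a witness $\lambda'$, that satisfy the same two bounds.

*Step 3: a minimal determining set.* Call $J\subseteq[r]$ *determining* if any two points that agree in $W^j$ for all $j\in J$ agree in all of $W^1,\dots,W^r$. Start from $J=[r]$. For $j=r,r-1,\dots,1$, delete $j$ if the set remains determining. For the final set $J$, the type has at most $N^{|J|}$ zones. It remains to prove that $|J|\le t$.

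Let $j\in J$. Since $j$ was not deleted, there are points $x,x'$ that differ in $W^j$ and agree in $W^i$ for all $i\in[j-1]\cup(J\setminus\{j\})$. Put $v_j=x'-x$. Let $f_j,g_j$ and $\lambda^j,\lambda'^j$ be the indices and witnesses from Step 2. The bound for still indices gives
$$|a_f\cdot v_j|\le2^{-s}b^i_f\qquad(f\in[k],\ i\in J\setminus\{j\}). \tag{3.8}$$

*Step 4: setting (P).* Here the witnesses are weights. Put
$$h_j=\frac{\lambda^j}{|v_j(f_j)|}+\frac{\lambda'^j}{|v_j(g_j)|}\in\mathcal C^* .$$
By (3.7), $h_j\cdot b^j\le48m$. For $f\in\{f_j,g_j\}$ we have $h_j(f)|v_j(f)|\ge1$. For $i\in J\setminus\{j\}$, (3.8) gives
$$h_i(f)\,|v_j(f)|\le2^{-s}\,h_i\cdot b^i\le48m\,2^{-s}.$$
Thus the weights $h_j$, $j\in J$, are $48m2^{-s}$-separated. For large $s$ this forces $|J|\le\iota(\mathcal C)$.

*Step 5: setting (C).* Fix $j\in J$ and its points $x,x'$. For $i<j$ we have $W^i(x)=W^i(x')$, so $u_{n_i}(x,\tau^j)=u_{n_i}(x',\tau^j)$. All indices are visible, so $n_i$ cuts the same points at $(x,\tau^j)$ and at $(x',\tau^j)$. Therefore $f_j,g_j\notin\{n_1,\dots,n_{j-1}\}$. With $\mu=2^{\sigma_{n_j}}$, (3.5) and (3.7) give
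$$\max\{b^j_f,\mu\}\le3|a_f\cdot v_j|\qquad(f\in\{f_j,g_j\}).$$

The point $p=p_j(x)$ is not cut at $(x,\tau^j)$. By (3.3) and (3.5), it follows that $a_f\cdot(x-p)\ge-2\mu$ for every $f$. Set
$$c_j=2^{1-s}(x-p+4\mu\bar e).$$
For every $f$ we have $a_f\cdot c_j\ge2^{1-s}|a_f\cdot(x-p)|\ge2^{-s}b^j_f$. For $f\in\{f_j,g_j\}$ we have $a_f\cdot c_j=O(2^{-s})|a_f\cdot v_j|$. Together with (3.8), this gives an $O(2^{-s})$-system of size $|J|$. For large $s$, Lemma 1 forces $|J|\le\kappa(\mathcal C)$. ∎

**Theorem 5.** *Let $N$ be the number of $\mathcal K$-nondominated points of $Y$. Algorithm 2 returns exactly the $\mathcal C$-nondominated points of $Y$, after $O(N^t\log^{k^2+1}\Delta)$ subproblems.*

*Proof.* Each returned point is $\mathcal K$-nondominated, and it is new because the zone avoids $U$. So at most $N$ subproblems return a point.

Let $M$ be the bound of Theorem 4. At every iteration, $R$ is covered by at most $M$ zones $Z(x,U)$ with $x\in R$. An empty subproblem therefore removes at least $|R|/M$ points from $R$. Since $R$ never grows, there are at most $1+M\ln|\Lambda|$ empty subproblems.

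At termination, every point of $\Lambda$ lies in $U+\mathcal C$ or in a zone that misses $Y$. Hence (2.1) holds. ∎

We next show that the exponent cannot be lowered.

**Theorem 6.** *For every $n\ge2$ there is a $\Delta$ such that every correct deterministic algorithm needs at least $n^t$ subproblems on some instance with at most $tn$ $\mathcal K$-nondominated points. If $\mathcal C$ is semialgebraic, one can take $\Delta=n^{O(1)}$.*

*Proof.* Put $\eta=1/(20t^2n)$. In setting (C), take an $\eta$-system of size $t$ with $c_j\in\operatorname{int}\mathcal C$, and put $w_j=0$. In setting (P), take $\eta$-separated weights $h_1,\dots,h_t$, and put
$$v_j=\frac{e_{g_j}}{h_j(g_j)}-\frac{e_{f_j}}{h_j(f_j)},\qquad w_j=\frac{e_{g_j}}{4h_j(g_j)},\qquad c_j=\sum_{i\ne j}|v_i|+\frac{\eta\,\bar e}{h_j\cdot\bar e},$$
where $|v_i|$ is taken componentwise. Then $h_j\cdot v_j=0$, $h_j\cdot w_j=1/4$ and $h_j\cdot c_j\le2t\eta$.

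In both settings, define
$$x_\nu=\sum_i\nu_iv_i\quad(\nu\in[n]^t),\qquad p_{jl}=(l+\tfrac12)v_j+w_j-tn\,c_j\quad(j\in[t],\ l\in[n-1]).$$
We allow each of these points to be moved by a vector $z$ with $|a_f\cdot z|\le\frac12\min_ja_f\cdot c_j$ for all $f$. After any such moves,
$$x_\nu-p_{jl}=(\nu_j-l-\tfrac12)v_j-w_j+d,\qquad0\leqq_{\mathcal K}d\leqq_{\mathcal K}2tn\,c_j. \tag{3.9}$$
This has three consequences.

(a) *We have $x_\nu-p_{jl}\notin\mathcal C$.* In setting (P), its product with $h_j$ is at most $-\frac14+4t^2n\eta<0$. In setting (C), one of $f\in\{f_j,g_j\}$ gives a value at most $(-\frac12+2tn\eta)|a_f\cdot v_j|<0$.

(b) *No $x_\nu$ satisfies $x_\nu\leqq_{\mathcal K}p_{jl}$.* The vector (3.9) is positive on $g_j$ if $\nu_j>l$, and positive on $f_j$ otherwise.

(c) *A zone containing $x_\nu$ and $x_{\nu'}$ with $\nu_j\le l<\nu'_j$ contains $p_{jl}$.* If $a_f\cdot v_j>0$, then $a_f\cdot p_{jl}\le a_f\cdot x_{\nu'}$. Otherwise $a_f\cdot p_{jl}\le a_f\cdot x_\nu$.

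Multiply the configuration by $\max_f\|a_f\|_1/\min_{f,j}a_f\cdot c_j$. Rounding to the nearest integer points is then an allowed move. Round, and translate the result into $\Lambda$ for a suitable $\Delta$.

Run the algorithm on $Y=P:=\{p_{jl}\}$. By (c), each zone reported empty contains at most one $x_\nu$. If fewer than $n^t$ subproblems are solved, some $x_\nu$ lies in none of these zones. By (b), all answers are also valid for $Y=P\cup\{x_\nu\}$. By (a), $x_\nu$ is $\mathcal C$-nondominated in that instance. So the algorithm is wrong on one of the two instances.

If $\mathcal C$ is semialgebraic, then so are the conditions on the weights or the system. For small $\eta$ we can therefore choose them as semialgebraic functions of $\eta$, with fixed indices [6, Chapter 6]. A positive semialgebraic function lies between $\eta^q$ and $\eta^{-q}$ near $0$, for some $q$ [3, Section 2.6]. Hence all coordinates and the scaling factor are $n^{O(1)}$. ∎

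Consequently, for a semialgebraic cone, no bound $O(N^{t'}\log^q\Delta)$ with $t'<t$ is possible.

**Remark 1.** In setting (C), (3.9) shows that the segment between any two of the points $x_\nu$ meets $P+\mathcal C$. Thus $n^t$ sets are needed even to cover $\mathbb R^m\setminus(P+\mathcal C)$ by arbitrary convex subsets.

## 4 Application to the cones $\mathcal C_\epsilon$ and $\mathcal C_{(w,\theta)}$

By Theorems 3 and 5, the cones $\mathcal C_\epsilon$ with $\epsilon>0$ and the ice cream cones lower the exponent from $\lfloor m/2\rfloor$ to $1$ when the cost is measured against the Pareto set.

One may also measure the cost against the smaller set of $\mathcal C$-nondominated points. For each fixed rational $\epsilon$ we have $\kappa(\mathcal C_\epsilon)=\lfloor m/2\rfloor$, so the worst case in setting (C) is as bad as for the Pareto order. Nevertheless, if one searches with a slightly smaller cone, every instance is easy for most apertures.

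Both families have the form
$$\mathcal C^\alpha=\{y:w\cdot y\ge\alpha\varphi(y)\}.$$
Here $\varphi\ge0$ is sublinear and vanishes exactly on a line $\mathbb Rd$ with $w\cdot d=1$. In particular, $\varphi$ is invariant under adding multiples of $d$.

- For $\mathcal C_\epsilon$, take $d=(1,\dots,1)$, $w=d/m$, $\varphi(y)=w\cdot y-\min_iy(i)$ and $\alpha=(1-\epsilon)/(1+(m-1)\epsilon)$.
- For $\mathcal C_{(w,\theta)}$ with $\|w\|=1$, take $d=w$ and $\alpha=\cot\theta$, and let $\varphi$ be the distance from the axis.

Fix a range $0<\alpha_0\le\alpha\le\alpha_1$. For $\gamma\in(0,1]$, put $\mathcal C=\mathcal C^\alpha$ and $\mathcal K=\mathcal C^{\alpha+\gamma}\subseteq\mathcal C$. In this section the zones are the translates $u-\mathcal K$. A subproblem can be solved by minimizing $w\cdot y$ over $Y\cap(u-\mathcal K)$.

For a cube $B=z+\{0,\dots,\omega\}^m$, put $l(B)=z-\rho\omega d$ and $u(B)=z+\rho\omega d$. Choose the constant $\rho$, independently of $\alpha$ and $\gamma$, so that $l(B)\leqq_{\mathcal K}y\leqq_{\mathcal K}u(B)$ for all $y\in B$. The following algorithm applies the discarding test of [15] in the objective space.

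**Algorithm 3.** Start with $U=\emptyset$ and the smallest cube $\{0,\dots,2^\ell-1\}^m$ containing $\Lambda$. Process each cube $B$ as follows.

1. Solve the subproblem for $u(B)-\mathcal K$. If it is empty, discard $B$.
2. Otherwise add the returned point $p$ to $U$. If $p\leqq_{\mathcal C}l(B)$, discard $B$.
3. Otherwise split $B$ into $2^m$ equal cubes.

Return the $\mathcal C$-nondominated points of $U$.

**Theorem 7.** *Let $N(\alpha)$ be the number of $\mathcal C^\alpha$-nondominated points of $Y$. Let $0<\delta\le1$ and $\gamma=\delta/(m\log_2(\Delta+1))$. Algorithm 3 returns exactly these points. For every $Y$, and every $\alpha\in[\alpha_0,\alpha_1]$ outside a set of measure at most $\delta$, it solves*
$$O\big(\delta^{-m}\,N(\alpha)\log^{m+1}\Delta\big)$$
*subproblems.*

*Proof.* A one-point cube has $l(B)=u(B)$, so it is never split. A discarded cube misses $Y$ or lies in $U+\mathcal C$. Thus the algorithm terminates and (2.1) holds.

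Suppose that $B$ is split, and put $y=u(B)-p$. Then $y\in\mathcal K$ and $y-2\rho\omega d\notin\mathcal C$, that is,
$$(\alpha+\gamma)\varphi(y)\le w\cdot y<\alpha\varphi(y)+2\rho\omega .$$
Hence $\varphi(y)$ and $|w\cdot y|$ are $O(\omega/\gamma)$, and so is $\|y\|$. Each $\mathcal K$-nondominated point is therefore responsible for $O(\gamma^{-m})$ split cubes of each size. The total number of subproblems is $O(\gamma^{-m}N(\alpha+\gamma)\log\Delta)$.

The function $g=\log_2N$ is nondecreasing, with values in $[0,m\log_2(\Delta+1)]$. Therefore
$$\int_{\alpha_0}^{\alpha_1}\big(g(\alpha+\gamma)-g(\alpha)\big)\,d\alpha\le\gamma\,m\log_2(\Delta+1)=\delta .$$
So $N(\alpha+\gamma)\le2N(\alpha)$ outside a set of measure at most $\delta$. ∎

## 5 Conclusion

We have determined how the number of subproblems depends on the ordering cone. With Pareto zones and cone-based discarding, the exponent is $\iota(\mathcal C)$, measured against the number of Pareto optimal points. It can take any integer value from $1$ to $\lfloor m/2\rfloor$, and for non-polyhedral cones it depends on how the dual cone approaches the boundary of the orthant. With the zones of a polyhedral cone itself, the exponent is $\kappa(\mathcal C)$, measured against the output, and it can reach $m-2$.

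The logarithmic factors are large, and we have not optimized the work between subproblems in Algorithm 2. The lower bound in setting (P) concerns the subproblems of Definition 1 and does not cover more general scalarizations. It remains open whether the dependence on $\Delta$ in Theorem 5 can be removed. That would also make the exponent sharp for cones that are not semialgebraic.
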